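\documentclass{article}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsthm,amssymb,amsmath,enumerate}

\DeclareMathOperator*{\expec}{\mathbb E}
\DeclareMathOperator{\kl}{kl}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\indic}{{\mathbf 1}}
\newcommand{\chosen}{\texttt{Chosen}}
\newcommand{\actual}{\texttt{Actual}}
\newcommand{\comply}{\texttt{Comply}}
\newcommand{\regret}{{\mathtt{Regret}}}
\newcommand{\gain}{{\mathtt{Gain}}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cR}{{\mathcal R}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}

\title{The Asymptotic Value of Compliance Information\\ in Bandits with Binary Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a bandit algorithm gains by observing which treatment each patient took.
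Patients are i.i.d., advice affects rewards only through treatment, and confounding is arbitrary.
Algorithms must have subpolynomial regret on every population.
For a population whose best arm is unique and has mean below one, the gain is the factor by which the optimal coefficient of $\log T$ in the regret falls.
For binary rewards we determine exactly how large it can be: there is no gain with two arms, and with $k\ge3$ arms the supremum is $2k-4$.
Binary rewards also allow no gain when noncompliance is below explicit thresholds, and it is NP-hard to distinguish no gain from a gain of at least $k^{1-\epsilon}$.
With three reward levels the gain is unbounded, already for two arms.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A patient who ignores a prescription still produces data. Throwing away the record of what she took looks wasteful. Using it is risky, because her reasons for ignoring the advice may also affect her health.

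\citet{dellapenna:16} brought this dilemma to the bandit setting. They showed that crediting rewards to the treatment taken can speed up learning in some populations and cause linear regret in others. They then proposed two hybrids, \texttt{HierarchicalBandit} and \texttt{ThompsonBounded}, designed to use compliance information safely. The hybrids did slightly better than Thompson sampling in simulations of a stroke trial. However, the bound given for \texttt{ThompsonBounded} is $O(\log T)$ with a larger constant than that of Thompson sampling, which never looks at compliance.

In this paper, we determine how far that constant can be lowered by any safe algorithm. By safe we mean \emph{consistent}: the regret grows more slowly than every power of $T$, on every population in the model. Fix a population whose best arm is unique and has mean below one. Let $B\log T$ be the optimal regret of a consistent algorithm that ignores compliance, and $C\log T$ that of one which observes it. For binary rewards, such as survival, our main result is
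\begin{equation}\label{eq:main}
\sup_{\text{populations}}\ \frac{B}{C}=
\begin{cases}
1 & \text{with } k=2 \text{ arms},\\
2k-4 & \text{with } k\ge3 \text{ arms}.
\end{cases}
\end{equation}
Thus, in a two-armed trial with a binary endpoint, no consistent hybrid beats Thompson sampling to first order, however favorable the compliance behavior. With a third arm, the regret can be almost halved without any assumption about confounding, but it cannot be reduced further.

\paragraph{Outline.}
Section~\ref{sec:model} describes the model and defines the gain $B/C$. Section~\ref{sec:lower} proves lower bounds on regret. For binary rewards, $B$ is a sum with one term for each suboptimal arm, and we show that $C$ is at least the average of the largest and smallest terms. We also show that $C=B$ when noncompliance is below explicit thresholds.

Section~\ref{sec:examples} constructs populations that approach the factor $2k-4$. The same construction encodes satisfiability, so that the gain is NP-hard to approximate within $k^{1-\epsilon}$. A last example shows that no bound of the form \eqref{eq:main} holds for three-valued rewards. Section~\ref{sec:data} applies the results to two trials.

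\paragraph{Comparison with other bandit settings.}
\citet{kallus:18} distinguishes several notions of regret under noncompliance; see also \citet{dellapenna:26}. We use his intent-to-treat regret. He notes that it can be controlled by ignoring compliance, and designs algorithms for a different objective under homogeneous treatment effects. \citet{stirn:18} adapt Thompson sampling to a model in which the reward distribution is fixed by the treatment taken, so that there is no confounding.

The closest lower bounds we know are due to \citet{bilodeau:22} and \citet{liu:24}. They study a variable observed after the pull, and show that low minimax regret on unconfounded environments forces high minimax regret on arbitrary ones. Their arbitrary environments place no constraints across arms. Our lower bounds hold population by population, in a smaller model whose arms do constrain each other. We rely on the general theory of \citet{graves:97}, which expresses $C$ as the value of an optimization problem. The contribution here is the analysis of that problem under noncompliance.

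%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Models of Noncompliance}
\label{sec:model}

This section defines the quantities in \eqref{eq:main}. We first explain informally why compliance information can have any value when confounding is unrestricted.

\subsection{Unobserved confounders}

Suppose that, under one recommendation, $30\%$ of all patients take aspirin and fail to recover. Then aspirin fails for at least $30\%$ of the population. Under any other recommendation, at most $70\%$ of patients can take aspirin and recover. The deduction needs no assumption about why patients choose as they do. It uses only the \emph{exclusion restriction}: advice affects a patient only through the treatment she takes.

This is the instrumental inequality of \citet{pearl:95}. Further inequalities appear with three arms \citep{bonet:01}, and \citet{song:24} describe the whole model by a system whose size is exponential in the number of treatments. Pulling one arm therefore reveals something about the others. To measure how much, we will edit populations directly instead of working with the inequalities.

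\subsection{Formal setting}

Fix $k\ge2$ and a finite set of rewards $\cR$ with $\{0,1\}\subseteq\cR\subset[0,1]$. Rewards are \emph{binary} if $\cR=\{0,1\}$. The following is the model of \citet{dellapenna:16}, with each patient identified by her behavior and outcomes.

\begin{defn}[patients and profiles]
A \emph{patient} is a pair $(\nu,y)$. The map $\nu:[k]\to[k]$ sends advice to treatment, and $y\in\cR^k$ lists her reward under each treatment. Her reward under arm $j$ is $R_j=y_{\nu(j)}$. She is a \emph{complier} if $\nu$ is the identity. A \emph{population} $\pi$ is any distribution over patients.

On each round the algorithm pulls an arm $j$, a fresh patient is drawn from $\pi$, and the algorithm observes the \emph{cell} $(a,r)=(\nu(j),R_j)$. Let $P_j$ be the law of that cell. We call $P=(P_1,\dots,P_k)$ the \emph{profile} of $\pi$, and write $\cP$ for the set of all profiles.
\end{defn}

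The set $\cP$ is a linear image of a simplex, so it is convex and compact. Write $\mu(Q_j)$ for the mean reward under a law $Q_j$ on cells. For the true profile $P$, put $\mu_j=\mu(P_j)$, $\mu_\star=\max_j\mu_j$ and $\Delta_j=\mu_\star-\mu_j$. We call $P$ \emph{regular} if it has a unique best arm, denoted $\star$, and $\mu_\star<1$.

If arm $j$ is pulled $T_j$ times in $T$ rounds, then $\regret(T)=\sum_j\Delta_j\expec[T_j]$. Algorithms may know $T$. An algorithm is \emph{consistent} if $\regret(T)=o(T^\gamma)$ for all $\gamma>0$ and all $P\in\cP$. It follows the \chosen\ protocol if it ignores the treatment $a$.

\subsection{Optimal regret}

A consistent algorithm has to rule out every population that looks identical under the best arm but has another arm that is as good.

\begin{defn}[rivals]
Let $P$ be regular. A \emph{rival} is a profile $Q\in\cP$ with $Q_\star=P_\star$ and $\mu(Q_j)\ge\mu_\star$ for some $j\ne\star$. Positive numbers $(n_j)_{j\ne\star}$ are \emph{sufficient} if
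\[
\sum_{j\ne\star}n_j\,\KL{P_j}{Q_j}\ge1\quad\text{for every rival }Q.
\]
Let $C(P)$ be the infimum of $\sum_{j\ne\star}n_j\Delta_j$ over sufficient $n$.
\end{defn}

\begin{lem}\label{lem:gl}
Every consistent algorithm has $\liminf_T\regret(T)/\log T\ge C(P)$ on every regular $P$. One consistent algorithm has $\regret(T)/\log T\to C(P)$ on every regular $P$.
\end{lem}

This is a version of the theorem of \citet{graves:97}. Our profiles can have empty cells and hence infinite divergences, so we give a proof in Appendix~\ref{sec:gl}.

Any reward laws on $\cR$ are realized by some population of compliers. An algorithm following \chosen\ therefore faces an ordinary bandit. Let $\kl$ be the divergence between Bernoulli laws. For binary rewards, the optimal coefficient of $\log T$ under \chosen\ is
\[
B(P)=\sum_{j\ne\star}b_j,\qquad b_j=\frac{\Delta_j}{\kl(\mu_j,\mu_\star)}.
\]
No consistent algorithm under \chosen\ does better \citep{lai:85}, and Thompson sampling attains it \citep{kaufmann:12,agrawal:13}.

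\begin{defn}[gain]
For binary rewards and regular $P$, let $\gain(P)=B(P)/C(P)$.
\end{defn}

We use two elementary facts throughout. First, for $0\le p\le q<1$,
\begin{equation}\label{eq:int}
\kl(p,q)=\int_p^q\frac{u-p}{u(1-u)}\,du .
\end{equation}
Second, let $e_j$ be the mass that $Q_j$ places outside the support of $P_j$. By data processing,
\begin{equation}\label{eq:supp}
\KL{P_j}{Q_j}\ge-\log(1-e_j)\ge e_j .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds}
\label{sec:lower}

To bound $C(P)$ from below, we need rivals close to $P$. Fix a regular profile $P$, a population $\pi$ that generates it, and a second-best arm $c$. Set
\[
\Delta=\Delta_c,\qquad \lambda=\frac{1-\mu_\star}{1-\mu_c}\in(0,1),\qquad L=\log\frac1\lambda ,
\]
and note that
\begin{equation}\label{eq:lambda}
(1-\lambda)(1-\mu_c)=\Delta,\qquad (1-\lambda)(1-\mu_\star)=\lambda\Delta .
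\end{equation}
We first check that the order $\log T$ cannot be improved.

\begin{prop}\label{prop:floor}
For any $\cR$ and any regular $P$, we have $C(P)\ge1-\mu_\star$.
\end{prop}

\begin{proof}
Define a population as follows. Draw $(a,r)\sim P_\star$, and set $\nu(\star)=a$ and $y_a=r$. Give all other treatments reward $1$, and let every other arm lead to a treatment different from $a$. The resulting profile $P^+$ has $P^+_\star=P_\star$ and $\mu(P_j^+)=1$ for $j\ne\star$.

The mixture $Q=\lambda P+(1-\lambda)P^+$ has $\mu(Q_c)=\mu_\star$, so it is a rival. For each $j$ we have $\KL{P_j}{Q_j}\le L\le 1/\lambda-1=\Delta/(1-\mu_\star)$. Hence any sufficient $n$ has $\sum_jn_j\Delta_j\ge\Delta\sum_jn_j\ge1-\mu_\star$.
\end{proof}

For the rest of this section rewards are binary. We call $(a,1)$ a \emph{success cell} and $(a,0)$ a \emph{failure cell}.

\subsection{Immune and doomed patients}

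\begin{defn}[tilting]
For $x\in[\mu_j,1)$, the \emph{tilt} $P_j^x$ multiplies the success cells of $P_j$ by $x/\mu_j$ and its failure cells by $(1-x)/(1-\mu_j)$. If $\mu_j=0$, the success mass $x$ is placed on a success cell of our choice.
\end{defn}

The tilt has mean $x$, and $\KL{P_j}{P_j^x}=\kl(\mu_j,x)$. In other words, seeing the treatment does not help to detect a tilt.

\begin{lem}\label{lem:nogain}
We always have $\gain(P)\ge1$. Equality holds if, for each $j\ne\star$, replacing $P_j$ alone by $P_j^{\mu_\star}$ gives a profile in $\cP$.
\end{lem}

\begin{proof}
By data processing, $n_j=1/\kl(\mu_j,\mu_\star)$ is sufficient. Under the hypothesis, the tilted profiles are rivals, and they force $n_j\ge1/\kl(\mu_j,\mu_\star)$ for each $j\neq\star$.
\end{proof}

Unfortunately, tilting one arm can lead outside $\cP$. To stay inside, we use two special kinds of patient. Following \citet{greenland:86}, call a patient \emph{immune} if $y=(1,\dots,1)$ and \emph{doomed} if $y=(0,\dots,0)$. By choosing $\nu$, we can place an immune patient in any success cell and a doomed patient in any failure cell.

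\begin{lem}[filling]\label{lem:fill}
Let $\pi'$ be a nonnegative measure on patients, and let $W_j$ be the measure it induces on cells under arm $j$. Let $Q_1,\dots,Q_k$ be probability laws with $Q_j\ge W_j$ in every cell. If the total mass of $Q_j-W_j$ on success cells is the same for all $j$, then $Q\in\cP$.
\end{lem}

\begin{proof}
Call this mass $m_1$. All the $W_j$ have the same total mass, so the mass $m_0$ of $Q_j-W_j$ on failure cells is also independent of $j$. Add to $\pi'$ immune patients of mass $m_1$. Draw their treatments $\nu(j)$ independently over $j$, choosing $a$ with probability proportional to $(Q_j-W_j)(a,1)$. Add doomed patients of mass $m_0$ in the same way, using $(Q_j-W_j)(a,0)$. The resulting population has profile $Q$.
\end{proof}

\subsection{Two rivals}

The first rival tilts arm $c$ all the way to $\mu_\star$. The other suboptimal arms may be dragged upwards, but they too are only tilted, and by a controlled amount. Let
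\[
h(u)=1-\lambda(1-u),
\]
so that $u\le h(u)\le h(\mu_c)=\mu_\star$ for $u\in[0,\mu_c]$.

\begin{lem}[shared rival]\label{lem:shared}
There is a rival with $Q_j=P_j^{x_j}$ for all $j\ne\star$, where $\mu_j\le x_j\le h(\mu_j)$ and $x_c=\mu_\star$.
\end{lem}

\begin{proof}
The patients with $R_\star=1$ and $R_c=0$ have mass at least $\Delta$. Choose a measure $0\le\sigma\le\pi$ of mass $\Delta$ supported on them. Let $s_j=\sigma(R_j=0)\in[0,\Delta]$, so that $s_\star=0$ and $s_c=\Delta$. Put
\[
x_j=\lambda(\mu_j+s_j)+(1-\lambda)\mu_\star,\qquad j\in[k].
\]
Then $x_\star=x_c=\mu_\star$ and $x_j\ge\mu_j$. By \eqref{eq:lambda},
\[
1-x_j=\lambda(1-\mu_j)+\lambda(\Delta-s_j)\ge\lambda(1-\mu_j).
\]
Thus $x_j\le h(\mu_j)$, and $Q_j=P_j^{x_j}$ satisfies $Q_j\ge\lambda P_j$ in every cell. Also $Q_\star=P_\star$.

Now apply Lemma~\ref{lem:fill} with $\pi'=\lambda(\pi-\sigma)$. We have $W_j\le\lambda P_j\le Q_j$. The success mass of $Q_j-W_j$ is
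\[
x_j-\lambda\big(\mu_j-(\Delta-s_j)\big)=\lambda\Delta+(1-\lambda)\mu_\star,
\]
which does not depend on $j$. Hence $Q\in\cP$.
\end{proof}

The second rival may be easier to detect on arm $c$, but it is invisible on every other arm.

\begin{lem}[private rival]\label{lem:private}
There is a rival with $Q_j=P_j$ for all $j\ne c$ and $\KL{P_c}{Q_c}\le(1-\mu_c)L$.
\end{lem}

\begin{proof}
Split the patients with $R_c=0$ into the set $F$ of those who fail under every arm and the set $H$ of the rest. Make the patients in $F$ doomed, which does not change the profile.

Since $\Delta\le\pi(H)\le1-\mu_c$, the number $\theta=\Delta/\pi(H)$ lies in $[1-\lambda,1]$. Select each patient in $H$ with probability $\theta$, and change her $\nu(c)$ to a treatment on which she succeeds. Arm $c$ now has failure mass $1-\mu_\star=\lambda(1-\mu_c)$, consisting of $F$ and the unselected part of $H$.

The unselected part of $H$ puts mass at most $(1-\theta)P_c(a,0)\le\lambda P_c(a,0)$ in cell $(a,0)$. We can therefore reassign $\nu(c)$ on $F$ so that $Q_c(a,0)=\lambda P_c(a,0)$ for every $a$. The failure cells contribute $(1-\mu_c)L$ to the divergence. No success cell has lost mass, so these contribute at most zero. The other arms are unchanged.
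\end{proof}

\subsection{Bounding the gain}

\begin{thm}[Limit on the value of compliance]\label{thm:lower}
For binary rewards and every regular profile,
\[
C(P)\ \ge\ \frac12\Big(\max_{j\ne\star}b_j+\min_{j\ne\star}b_j\Big).
\]
Consequently, $\gain(P)=1$ if $k=2$, and $\gain(P)\le2k-4$ if $k\ge3$.
\end{thm}

\begin{proof}
The function $\kl(\cdot,\mu_\star)$ is convex and vanishes at $\mu_\star$. So $b_j$ is nondecreasing in $\mu_j$, and $b:=b_c$ is the largest term. By \eqref{eq:int} and Chebyshev's integral inequality for the increasing functions $u-\mu_c$ and $1/(1-u)$,
\[
\kl(\mu_c,\mu_\star)\ge\frac1{\mu_\star}\int_{\mu_c}^{\mu_\star}\frac{u-\mu_c}{1-u}\,du\ge\frac{\Delta L}{2\mu_\star}.
\]
Equivalently,
\begin{equation}\label{eq:bL}
bL\le2\mu_\star .
\end{equation}

Let $n$ be sufficient, and put $z_i=n_i\Delta_i$ and $Z=\sum_{i\ne\star}z_i$. Define
\[
f(u)=\kl(u,h(u)),\qquad g_i=\frac{f(\mu_i)}{\Delta_i},\qquad \alpha=\frac{h(0)}{\mu_\star}=\frac{1-\lambda}{\mu_\star}\in(0,1].
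\]
The function $f$ is convex, because $\kl$ is jointly convex and $h$ is affine. It has $f(0)=L$ and $f(\mu_c)=\Delta/b$, so $g_c=1/b$. The shared rival and the private rival give, respectively,
\begin{equation}\label{eq:two}
\sum_{i\ne\star}g_iz_i\ge1
\qquad\text{and}\qquad
z_c\ge\frac{1-\lambda}{L}\ge\frac{\alpha b}{2},
\end{equation}
where we used \eqref{eq:lambda} and \eqref{eq:bL}.

Let $j\neq\star$ maximize $g_j$, and write $g_jb=1+\xi$ with $\xi\ge0$. By \eqref{eq:two} we have $1\le g_j(Z-z_c)+z_c/b$, and hence
\begin{equation}\label{eq:Z}
g_jZ\ge1+\xi\,\frac{z_c}{b}\ge1+\frac{\xi\alpha}{2}.
\end{equation}
We claim that $b+b_j\le2Z$. If $\xi=0$, then $Z\ge b$ and the claim holds. Otherwise $\mu_j<\mu_c$. Write $\mu_j=\tau\mu_c$ with $\tau\in[0,1)$, so that $\Delta_j=(1-\tau)\mu_\star+\tau\Delta$, and let $\omega=(1-\tau)\mu_\star/\Delta_j$. Convexity of $f$ and \eqref{eq:bL} give
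\[
bf(\mu_j)\le(1-\tau)bL+\tau\Delta\le2(1-\tau)\mu_\star+\tau\Delta=(1+\omega)\Delta_j ,
\]
that is, $\xi\le\omega$. Next, $\kl(\mu_j,\cdot)$ is convex and vanishes at $\mu_j$, and $h(u)-u$ is affine. Therefore
\begin{align*}
g_jb_j=\frac{\kl(\mu_j,h(\mu_j))}{\kl(\mu_j,\mu_\star)}
&\le\frac{h(\mu_j)-\mu_j}{\Delta_j}
=\frac{(1-\tau)\alpha\mu_\star+\tau\Delta}{\Delta_j}\\
&=1-\omega(1-\alpha)\le1-\xi(1-\alpha).
\end{align*}
Adding $g_jb=1+\xi$ yields $g_j(b+b_j)\le2+\xi\alpha$, which is at most $2g_jZ$ by \eqref{eq:Z}. This proves the claim, and with it the bound on $C(P)$.

If $k=2$, the bound reads $C(P)\ge B(P)$, and Lemma~\ref{lem:nogain} gives equality. If $k\ge3$, then $B(P)\le(k-2)\max_jb_j+\min_jb_j\le(2k-4)\,C(P)$.
\end{proof}

\subsection{Mild noncompliance}

If enough patients follow advice, then each arm can be tilted on its own, whatever the number of arms. Let $\mu_{\min}=\min_j\mu_j$.

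\begin{thm}[No gain under mild noncompliance]\label{thm:mild}
Let rewards be binary and $P$ regular. Suppose that every arm $j$ satisfies
\begin{equation}\label{eq:mild}
P_j(a\ne j,\,r=1)\le\frac{\mu_{\min}^2}{\mu_\star}
\qquad\text{and}\qquad
P_j(a\ne j,\,r=0)\le1-\mu_\star .
\end{equation}
Then $\gain(P)=1$.
\end{thm}

\begin{proof}
Obtain $Q$ from $P$ by tilting a single arm $i$ to mean $\mu_\star$, using the cell $(i,1)$ if $\mu_i=0$. Failure cells do not grow. If $\mu_{\min}>0$, success cells grow by a factor at most $\mu_\star/\mu_{\min}$. If $\mu_{\min}=0$, the success cells with $a\ne j$ are empty under each arm $j$ and stay empty. In both cases $Q_j(a\ne j,r=1)\le\mu_{\min}$ and $Q_j(a\ne j,r=0)\le1-\mu_\star$ for all $j$. It follows that
\begin{equation}\label{eq:diag}
Q_j(j,1)\ge\mu(Q_j)-\mu_{\min},\qquad Q_j(j,0)\ge\mu_\star-\mu(Q_j).
\end{equation}

Let $\pi'$ consist of compliers of total mass $\mu_\star-\mu_{\min}$, among whom $y_j=1$ has mass $\mu(Q_j)-\mu_{\min}$ for each $j$. Then \eqref{eq:diag} says that $Q_j\ge W_j$. The success mass of $Q_j-W_j$ is $\mu_{\min}$ for all $j$. So $Q\in\cP$ by Lemma~\ref{lem:fill}, and Lemma~\ref{lem:nogain} applies.
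\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{When Compliance Helps}
\label{sec:examples}

This section exhibits populations on which compliance information is valuable. By Lemma~\ref{lem:gl}, the gains are achieved by a consistent algorithm that is not told the population. Rewards are binary until section~\ref{sec:three}. When analyzing a rival $Q$, we write $\Pr$ for probability under any population that generates $Q$, and use $e_j$ as in \eqref{eq:supp}.

\subsection{Healthy always-takers}

We start with a $k$-armed relative of the rich and poor patients of \citet{dellapenna:16}.

\begin{eg}[one arm explores for all]\label{eg:always}
Fix $p\in(0,1/4]$ and let $\Delta\in(0,1/4]$. A mass $p$ of patients always take treatment $1$, and succeed. Everyone else is a complier. A mass $\Delta$ of the compliers succeed on treatment $k$ only, and the rest are doomed. Arm $k$ has mean $p+\Delta$, and the other arms have mean $p$.
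\end{eg}

\begin{prop}\label{prop:always}
In Example~\ref{eg:always}, $\gain(P)\to k-1$ as $\Delta\to0$.
\end{prop}

\begin{proof}
All the $b_j$ are equal, so $\gain(P)\le k-1$ by Theorem~\ref{thm:lower}. Let $Q$ be a rival and put $q=1-Q_1(1,0)$. Then $\mu(Q_1)\le q$ and $\Pr(y_1=1)\le q$. For $1<j<k$, the only success cell in the support of $P_j$ is $(1,1)$, so $\mu(Q_j)\le q+e_j$.

Fix $\gamma\in(0,1)$. Since $Q$ is a rival, either $q\ge p+(1-\gamma)\Delta$, or $e_j\ge\gamma\Delta$ for some $1<j<k$. We have $\KL{P_1}{Q_1}\ge\kl(p,q)$. Together with \eqref{eq:supp}, this shows that $n_1=1/\kl(p,p+(1-\gamma)\Delta)$ and $n_j=1/(\gamma\Delta)$ for $1<j<k$ are sufficient. Hence
\[
C(P)\le\frac{\Delta}{\kl(p,p+(1-\gamma)\Delta)}+\frac{k-2}{\gamma},
\qquad
B(P)=\frac{(k-1)\Delta}{\kl(p,p+\Delta)} .
\]
Since $\kl(p,p+u)\sim u^2/(2p(1-p))$ as $u\to0$, the gain has lower limit at least $(k-1)(1-\gamma)^2$. Let $\gamma\to0$.
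\end{proof}

In this example, patients who do not comply never fail, and their mass under any arm is at most $p=(1+\Delta/p)\mu_{\min}^2/\mu_\star$. So for $k\ge3$ the first threshold in \eqref{eq:mild} cannot be multiplied by any constant larger than one.

\subsection{Probes}

To reach $2k-4$ we add \emph{probes}. These are poor arms that are worth pulling because of the cells that never occur under them. An empty cell is a logical constraint on the vector $y$, as in probabilistic satisfiability \citep{georgakopoulos:88}. We therefore describe the construction for a general formula.

\begin{eg}[the population of a formula]\label{eg:formula}
Let $\phi$ be a CNF formula with $v\ge0$ variables and $m\ge1$ clauses. Each clause has at most three literals, on distinct variables, and may be empty. Choose $N\ge1$ with $k=N+m+1\ge v+3$. Choose $0<p\le1/10$ and $0<\Delta\le p^2$.

Reserve treatments $1,2,3$, and give each variable a treatment of its own. Identify the literals of variable $a$ with the cells $(a,1)$ and $(a,0)$. There are four groups of patients, who fail on every treatment not listed:
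\begin{center}
\begin{tabular}{|c|c|l|}
\hline
Group & Mass & Succeeds on\\
\hline
I & $p$ & treatment $1$\\
II & $\Delta$ & treatment $2$\\
III & $(1-p-\Delta)/2$ & all variable treatments\\
IV & $(1-p-\Delta)/2$ & nothing\\
\hline
\end{tabular}
\end{center}
Behavior can be specified separately for each arm. There are three kinds of arm.
\begin{enumerate}
\item \textbf{The best arm.} Group II takes treatment $2$ and the others take treatment $1$. The cells $(1,1)$, $(2,1)$, $(1,0)$ have masses $p$, $\Delta$, $1-p-\Delta$.
\item \textbf{$N$ contenders.} Group I takes treatment $1$ and the others take treatment $3$. The cells $(1,1)$, $(3,0)$ have masses $p$, $1-p$.
\item \textbf{One probe for each clause.} Each literal of the clause has mass $\Delta$, the cell $(2,0)$ has mass $1/4$, and the cell $(1,0)$ has the rest.
\end{enumerate}
To realize a probe, send group I to treatment $2$ and group II to treatment $1$. Fill the positive literals from group III and the negative literals from group IV. Divide what remains of these two groups between treatments $1$ and $2$. Since groups III and IV each have mass above $0.4$, this recipe realizes any law with
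\begin{equation}\label{eq:recipe}
\begin{gathered}
\text{mass at most $0.4$ on literals, at least $p$ on $(2,0)$,}\\
\text{at least $\Delta$ on $(1,0)$, and none elsewhere.}
\end{gathered}
\end{equation}
Probes have mean at most $3\Delta<p$, so the profile is regular, with $\mu_\star=p+\Delta$.
\end{eg}

\begin{prop}\label{prop:formula}
In Example~\ref{eg:formula}:
\begin{enumerate}[(a)]
\item if $\phi$ is unsatisfiable, then $\displaystyle\gain(P)\ge\frac{2Np(1-p)}{N\Delta+m(p+\Delta)}$;
\item if $\phi$ is satisfiable, then $\gain(P)=1$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $Q$ be a rival. Since $Q_\star=P_\star$, a patient with $y_1=1$ almost surely lands in $(1,1)$ or $(2,1)$ under the best arm. Hence
\[
\Pr(y_1=1)\le p+\Pr(y_1=y_2=1).
\]
Consider a patient with $y_1=y_2=1$. Her rewards on the variable treatments form an assignment, which falsifies some clause. Under the probe of that clause she cannot land in any of its literals, nor in $(1,0)$ or $(2,0)$. So $\Pr(y_1=y_2=1)\le\sum_{\text{probes }j}e_j$. For a contender $i$ we obtain
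\[
\mu(Q_i)\le e_i+\Pr(y_1=1)\le p+e_i+\sum_{\text{probes }j}e_j .
\]
If a contender has mean at least $\mu_\star$ under $Q$, then $\sum_{j\ne\star}\KL{P_j}{Q_j}\ge\Delta$ by \eqref{eq:supp}. If instead a probe $j$ does, then Pinsker's inequality gives $\KL{P_j}{Q_j}\ge2(p-2\Delta)^2\ge p^2\ge\Delta$.

Thus $n_j=1/\Delta$ for all $j\ne\star$ is sufficient, and $C(P)\le N+m(p+\Delta)/\Delta$. On the other hand, \eqref{eq:int} gives $\kl(p,p+\Delta)\le\Delta^2/(2p(1-p))$, so $B(P)\ge2Np(1-p)/\Delta$.

(b) We check the hypothesis of Lemma~\ref{lem:nogain}. Tilt a probe to mean $\mu_\star$, using any positive literal if its mean is zero. The literals then have mass at most $p+4\Delta<0.4$, and each failure cell keeps a fraction at least $1-\mu_\star\ge0.89$ of its mass. The tilt satisfies \eqref{eq:recipe}, so it can be realized without changing any other arm.

To tilt a contender $i$, change the rewards of group II. Set $y_1=y_2=1$ and $y_3=0$, and give the variable treatments a satisfying assignment. Under arm $i$, send group II to treatment $1$. This produces $P_i^{\mu_\star}$. The best arm and the other contenders are unaffected. Under each probe, move group II to the cell of a satisfied literal. The former occupants of that cell have mass $\Delta$ and belong to group III or IV. Send them to treatment $1$, where they replace group II in $(1,0)$. The probes are then unchanged.
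\end{proof}

\begin{thm}[The largest gain]\label{thm:exact}
For binary rewards and $k\ge3$, the supremum of $\gain(P)$ over regular profiles is $2k-4$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:lower} gives the upper bound. Let $\phi$ consist of one empty clause on no variables, and take $N=k-2$ and $\Delta=p^2$. By Proposition~\ref{prop:formula}(a),
\[
\gain(P)\ge(2k-4)\,\frac{1-p}{1+(k-1)p},
\]
which tends to $2k-4$ as $p\to0$.
\end{proof}

The single probe in this population is an arm on which every patient fails. Its value lies in certifying that almost nobody responds to both of the treatments $1$ and $2$, which bounds all the contenders at once.

It is natural to ask for a simple criterion that tells, from the profile, whether compliance information helps. Unless $\mathrm{P}=\mathrm{NP}$, no such criterion can be checked in polynomial time.

\begin{thm}[Hardness]\label{thm:hard}
Fix $\epsilon\in(0,1)$. Given a regular profile $P\in\cP$ with binary rewards, as a table of rational numbers, it is NP-hard to distinguish $\gain(P)=1$ from $\gain(P)\ge k^{1-\epsilon}$.
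\end{thm}

\begin{proof}
Given a 3-CNF formula, build Example~\ref{eg:formula} with $N=2(m+v+3)^{\lceil1/\epsilon\rceil}$, $p=1/10$ and $\Delta=1/(100N)$. The table can be written in polynomial time. We have $k\le3N/2$ and $m\le k^\epsilon$. If the formula is satisfiable, the gain is $1$. Otherwise it is at least
\[
\frac{0.18N}{0.01+0.11m}\ge\frac{3N}{2m}\ge k^{1-\epsilon}.\qedhere
\]
\end{proof}

\subsection{Three reward levels}
\label{sec:three}

Theorem~\ref{thm:lower} needs binary rewards. The next example has two arms and no defiers.

\begin{eg}[a rare cure]\label{eg:three}
Let $k=2$, $\cR=\{0,\frac12,1\}$ and $0<\Delta\le1/8$. A mass $2\Delta$ of patients are compliers with $y=(\frac12,1)$. The others always take treatment $1$. A mass $\frac12$ of them receive reward $0$, and a mass $\frac12-2\Delta$ receive reward $\frac12$. Arm $2$ is best, by a margin $\Delta$.
\end{eg}

\begin{prop}\label{prop:three}
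In Example~\ref{eg:three}, $C(P)\le1$. In contrast, every consistent algorithm under \chosen\ has $\liminf_T\regret(T)/\log T\ge1/(16\Delta)$.
\end{prop}

\begin{proof}
Take a rival. Let $O$ be the event that a patient lands outside the support $\{(1,0),(1,\frac12)\}$ of $P_1$ under arm $1$. Since $Q_2=P_2$, a patient with $\nu(2)=2$ has $R_2=1$ almost surely. Outside $O$ we have $R_1=y_1\le\frac12$. Checking the cases gives
\[
R_2-R_1\ge\tfrac12\,\indic[\nu(2)=2]-\indic[O]\quad\text{almost surely}.
\]
Taking expectations, $0\ge\Delta-e_1$. By \eqref{eq:supp}, $n_1=1/\Delta$ is sufficient, so $C(P)\le1$.

Under \chosen, arm $1$ gives rewards $0$ and $\frac12$ with equal probability. Raising the probability of $\frac12$ to any value above $\frac12+2\Delta$ makes it the best arm, and compliers realize the new reward laws. The change of measure \eqref{eq:com}, applied to rewards alone, gives $\liminf_T\expec[T_1]/\log T\ge1/\kl(\frac12,\frac12+2\Delta)$. Finally, $\kl(\frac12,\frac12+2\Delta)=-\frac12\log(1-16\Delta^2)\le16\Delta^2$.
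\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Trial data}
\label{sec:data}

\paragraph{Stroke trial.}
The improvements reported by \citet{dellapenna:16} come mostly from the aspirin part of the International Stroke Trial. It has two arms and a binary reward, survival at 14 days. For any regular population of this kind, Theorem~\ref{thm:lower} shows that a consistent algorithm saves at most $o(\log T)$ more lives in expectation than Thompson sampling. This does not contradict their simulations, which use a fixed horizon. It means that, within the model, any advantage lies in the lower-order terms.

\paragraph{A three-armed trial.}
Condition \eqref{eq:mild} can be read off a contingency table. The counts below are from the Minneapolis Domestic Violence Experiment, as tabulated by \citet{song:24}. Success means no repeat offense.
\begin{center}
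\begin{tabular}{|l|c|c|c|c|}
\hline
Arm & Cases & Successes & $a\ne j$, success & $a\ne j$, failure\\
\hline
Arrest & 92 & 82 & 1 & 0\\
Advise & 108 & 87 & 18 & 6\\
Separate & 113 & 87 & 25 & 6\\
\hline
\end{tabular}
\end{center}
For the empirical frequencies, the two left-hand sides of \eqref{eq:mild} are below $0.23$ and $0.06$. The right-hand sides exceed $0.66$ and $0.10$. The proof of Theorem~\ref{thm:mild}, run with $Q=P$, shows that these frequencies form a profile. Its gain is exactly $1$, although advice was disregarded in more than a quarter of the cases in one arm.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

This paper measured the first-order value of compliance information to an algorithm that must stay consistent under arbitrary confounding. On regular populations with binary rewards, there is no gain with two arms, and the supremum of the gain is $2k-4$ with $k\ge3$ arms. A third reward level makes the gain unbounded.

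The results are asymptotic, and they concern algorithms that assume nothing about the population beyond the exclusion restriction. They leave open how large the lower-order savings can be, which is the relevant question for a short two-armed trial.

{\footnotesize
\begin{thebibliography}{20}

\bibitem[Agrawal \& Goyal(2013)]{agrawal:13}
Agrawal, S. and Goyal, N.
\newblock Further optimal regret bounds for Thompson sampling.
\newblock In \emph{AISTATS}, 2013.

\bibitem[Auer et~al.(2002)]{auer:02}
Auer, P., Cesa-Bianchi, N., and Fischer, P.
\newblock Finite-time analysis of the multiarmed bandit problem.
\newblock \emph{Machine Learning}, 47:235--256, 2002.

\bibitem[Bilodeau et~al.(2022)]{bilodeau:22}
Bilodeau, B., Wang, L., and Roy, D.~M.
\newblock Adaptively exploiting $d$-separators with causal bandits.
\newblock In \emph{NeurIPS}, 2022.

\bibitem[Bonet(2001)]{bonet:01}
Bonet, B.
\newblock Instrumentality tests revisited.
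\newblock In \emph{UAI}, 2001.

\bibitem[Cover \& Thomas(2006)]{cover:06}
Cover, T.~M. and Thomas, J.~A.
\newblock \emph{Elements of Information Theory}.
\newblock Wiley, second edition, 2006.

\bibitem[Della~Penna(2026)]{dellapenna:26}
Della~Penna, N.
\newblock What do we care about in bandits with noncompliance? BRACE: Bandits with recommendations, abstention, and certified effects.
\newblock arXiv:2603.09532, 2026.

\bibitem[Della~Penna et~al.(2016)]{dellapenna:16}
Della~Penna, N., Reid, M.~D., and Balduzzi, D.
\newblock Compliance-aware bandits.
\newblock arXiv:1602.02852, 2016.

\bibitem[Dong \& Ma(2023)]{dong:23}
Dong, K. and Ma, T.
\newblock Asymptotic instance-optimal algorithms for interactive decision making.
\newblock In \emph{ICLR}, 2023.

\bibitem[Garivier et~al.(2019)]{garivier:19}
Garivier, A., M\'enard, P., and Stoltz, G.
\newblock Explore first, exploit next: The true shape of regret in bandit problems.
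\newblock \emph{Mathematics of Operations Research}, 44(2):377--399, 2019.

\bibitem[Georgakopoulos et~al.(1988)]{georgakopoulos:88}
Georgakopoulos, G., Kavvadias, D., and Papadimitriou, C.~H.
\newblock Probabilistic satisfiability.
\newblock \emph{Journal of Complexity}, 4(1):1--11, 1988.

\bibitem[Graves \& Lai(1997)]{graves:97}
Graves, T.~L. and Lai, T.~L.
\newblock Asymptotically efficient adaptive choice of control laws in controlled Markov chains.
\newblock \emph{SIAM J. Control and Optimization}, 35(3):715--743, 1997.

\bibitem[Greenland \& Robins(1986)]{greenland:86}
Greenland, S. and Robins, J.~M.
\newblock Identifiability, exchangeability, and epidemiological confounding.
\newblock \emph{International Journal of Epidemiology}, 15(3):413--419, 1986.

\bibitem[Kallus(2018)]{kallus:18}
Kallus, N.
\newblock Instrument-armed bandits.
\newblock In \emph{ALT}, 2018. arXiv:1705.07377.

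\bibitem[Kaufmann et~al.(2012)]{kaufmann:12}
Kaufmann, E., Korda, N., and Munos, R.
\newblock Thompson sampling: An asymptotically optimal finite-time analysis.
\newblock In \emph{ALT}, 2012.

\bibitem[Lai \& Robbins(1985)]{lai:85}
Lai, T.~L. and Robbins, H.
\newblock Asymptotically efficient adaptive allocation rules.
\newblock \emph{Advances in Applied Mathematics}, 6:4--22, 1985.

\bibitem[Lattimore \& Szepesv\'ari(2017)]{lattimore:17}
Lattimore, T. and Szepesv\'ari, C.
\newblock The end of optimism? An asymptotic analysis of finite-armed linear bandits.
\newblock In \emph{AISTATS}, 2017.

\bibitem[Liu et~al.(2024)]{liu:24}
Liu, Z., Attias, I., and Roy, D.~M.
\newblock Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals.
\newblock In \emph{ICML}, 2024. arXiv:2407.00950.

\bibitem[Pearl(1995)]{pearl:95}
Pearl, J.
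\newblock On the testability of causal models with latent and instrumental variables.
\newblock In \emph{UAI}, 1995.

\bibitem[Song et~al.(2024)]{song:24}
Song, Y., Guo, F.~R., Chan, K.~C.~G., and Richardson, T.~S.
\newblock The categorical instrumental variable model: Characterization, partial identification, and statistical inference.
\newblock arXiv:2405.09510, 2024.

\bibitem[Stirn \& Jebara(2018)]{stirn:18}
Stirn, A. and Jebara, T.
\newblock Thompson sampling for noncompliant bandits.
\newblock arXiv:1812.00856, 2018.

\end{thebibliography}
}

\clearpage
\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal regret with compliance information}
\label{sec:gl}

This section proves Lemma~\ref{lem:gl}. The arguments are standard, and we claim no novelty for them. The algorithm follows the pattern of \citet{lattimore:17} and \citet{dong:23}: estimate, test, and fall back on a classical method if the test fails.

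\paragraph{Lower bound.}
For any algorithm and any two bandit instances $P$ and $Q$,
\[
\sum_j\expec\nolimits_P[T_j]\,\KL{P_j}{Q_j}\ge\kl\big(\expec\nolimits_P[T_\star/T],\,\expec\nolimits_Q[T_\star/T]\big);
\]
see \citet{garivier:19}. Suppose that the algorithm is consistent, that $Q_\star=P_\star$, and that $\star$ is strictly suboptimal under $Q$. Then $\expec_P[T_\star/T]\to1$ and $\expec_Q[T_\star/T]\le T^{-1+o(1)}$. Since $\kl(p,q)\ge p\log(1/q)-\log2$, we obtain
\begin{equation}\label{eq:com}
\liminf_T\ \sum_{j\ne\star}\frac{\expec_P[T_j]}{\log T}\,\KL{P_j}{Q_j}\ge1 .
\end{equation}

We may assume that $\liminf_T\regret(T)/\log T$ is finite. Choose a subsequence attaining it along which $\expec_P[T_j]/\log T\to n_j\in[0,\infty)$ for all $j\ne\star$. Let $Q$ be a rival with all $\KL{P_j}{Q_j}$ finite, and let $P^+$ be as in Proposition~\ref{prop:floor}.

For $\epsilon\in(0,1)$, arm $\star$ is strictly suboptimal under $(1-\epsilon)Q+\epsilon P^+$, because $\mu_\star<1$. Passing from $Q$ to this mixture raises each divergence by at most $-\log(1-\epsilon)$. Applying \eqref{eq:com} and letting $\epsilon\to0$ gives $\sum_{j\neq\star}n_j\KL{P_j}{Q_j}\ge1$.

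It follows that $(n_j+\gamma)_{j\neq\star}$ is sufficient for every $\gamma>0$, since rivals with an infinite divergence impose no constraint on positive vectors. Hence $\sum_{j\neq\star}n_j\Delta_j\ge C(P)$.

\paragraph{The algorithm.}
Let $\cP_i$ be the compact set of $Q\in\cP$ with $\max_{j\ne i}\mu(Q_j)\ge\mu(Q_i)$. For any tuple $S$ of laws on cells and any $n\in(0,\infty)^k$, define
\[
G_i(S,n)=\min_{Q\in\cP_i}\ \sum_{j=1}^kn_j\,\KL{S_j}{Q_j}.
\]
The minimum exists by lower semicontinuity. Put $\ell=\log T$ and $M=\log\ell$. We analyze Algorithm~\ref{alg:tc} for fixed $P$ and large $T$. Implied constants do not depend on $T$.

\begin{algorithm}[ht]
\caption{\texttt{TestThenCommit}}
\label{alg:tc}
\begin{algorithmic}[1]
\STATE Pull each arm $\lceil\sqrt\ell\,\rceil$ times. Let $\hat P$ be the empirical laws, $i$ an empirically best arm, and $\hat\Delta_j$ the empirical gaps.
\STATE Choose $n\in[1/M,M]^k$ minimizing $\sum_jn_j\hat\Delta_j$ subject to $G_i(\hat P,n)\ge1$. If there is no such $n$, go to step 5.
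\STATE Pull each arm $j$ another $N_j=\lceil(1+1/M)n_j\ell\rceil$ times. Let $\tilde P$ be the empirical laws of these pulls alone.
\STATE If $G_i(\tilde P,N)\ge\ell+\sqrt\ell$, commit to arm $i$ for all remaining rounds.
\STATE Otherwise, run a fresh copy of UCB1 under \chosen.
\end{algorithmic}
\end{algorithm}

\paragraph{Consistency.}
Condition on step 1, and suppose that arm $i$ is suboptimal. Then $P\in\cP_i$, so committing requires $\sum_jN_j\KL{\tilde P_j}{P_j}\ge\ell+\sqrt\ell$. By the method of types \citep[Chapter 11]{cover:06}, each value $S$ of $\tilde P$ has probability at most $\exp(-\sum_jN_j\KL{S_j}{P_j})$. There are at most $\prod_j(N_j+1)^{k|\cR|}\le e^{\sqrt\ell}$ such values. So the algorithm commits to a suboptimal arm with probability at most $1/T$.

Steps 1 and 3 use $O(M\ell)$ rounds, and UCB1 has expected regret $O(\ell)$ on every fixed instance \citep{auer:02}. The regret is therefore $O(M\ell)$ on every $P\in\cP$, and the algorithm is consistent.

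\paragraph{Regret on regular profiles.}
Fix a sufficient $(n'_j)_{j\ne\star}$ and $\gamma>0$, and let $n^\circ_j=(1+\gamma)n'_j$ for $j\ne\star$. We claim that $G_\star(P,n^\circ)>1$ for some finite choice of $n^\circ_\star$. If not, let $n_\star^\circ\to\infty$ and take a limit point $Q\in\cP_\star$ of the minimizers. Lower semicontinuity gives $Q_\star=P_\star$ and $(1+\gamma)\sum_{j\ne\star}n'_j\KL{P_j}{Q_j}\le1$. Then $Q$ is a rival that contradicts the sufficiency of $n'$. Fix such an $n^\circ_\star$.

Let $\delta=\ell^{-1/8}$. Let $E$ be the event that every entry of $\hat P$, and of $\tilde P$ if step 3 is reached, is within a factor $1\pm\delta$ of the corresponding entry of $P$. Empty cells are never observed, and each empirical law uses at least $\sqrt\ell$ samples. By Chebyshev's inequality, $E$ fails with probability $O(\ell^{-1/4})$. The event is determined before step 4, so by the bounds above its failure contributes $O(\ell^{-1/4}M\ell)+1=o(\ell)$ to the regret.

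On $E$ we have $i=\star$ and $\hat\Delta_j=\Delta_j+O(\delta)$. Any two tuples $S,S'$ among $P,\hat P,\tilde P$ satisfy $S'\ge(1-2\delta)S$ entrywise, and the entropies of their components differ by $O(\delta)$. Writing each divergence as cross-entropy minus entropy gives $\KL{S'_j}{Q_j}\ge(1-2\delta)\KL{S_j}{Q_j}-O(\delta)$, uniformly in $Q$. Hence, for all $w\in(0,M]^k$,
\begin{equation}\label{eq:stable}
G_\star(S',w)\ge(1-2\delta)\,G_\star(S,w)-O(\delta M).
\end{equation}

Taking $(S,S',w)=(P,\hat P,n^\circ)$ in \eqref{eq:stable} shows that $n^\circ$ is feasible in step 2. The chosen $n$ therefore satisfies
\[
\sum_jn_j\Delta_j\le(1+\gamma)\sum_{j\ne\star}n_j'\Delta_j+O(\delta M).
\]
Taking $(S,S',w)=(\hat P,\tilde P,n)$ and using $\delta M^2\to0$ gives
\[
G_\star(\tilde P,N)\ge(1+1/M)\big(1-O(\delta M)\big)\ell\ge\ell+\sqrt\ell .
\]
So on $E$ the algorithm commits to $\star$, having incurred regret at most $(1+\gamma)\ell\sum_{j\ne\star}n'_j\Delta_j+o(\ell)$. Since $\gamma$ and $n'$ were arbitrary, $\limsup_T\regret(T)/\log T\le C(P)$. \qed

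\end{document}
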